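# Purely Private Null-Space Noise for Vertical Federated Boosted Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated boosting, one party holds the features and another holds the labels. MaskedXGBoost has the feature holder publish noise vectors that are almost orthogonal to its secret splitting vectors, so that the noise nearly cancels when a split is scored. We ask how close to orthogonal such vectors can be if they are differentially private. For $n$ records, $l$ splits and $W$ vectors per split, with $n/W\ge C(l/\varepsilon^2)^2$, the optimal root-mean-square inner product is
$$\Theta\Big(\varepsilon^{-1}\sqrt{Wl\,\min\{l,\log(n/W)\}}\Big).$$
The upper bound holds with $\delta=0$, and the lower bound allows any $\delta\le1/n$. Pure privacy therefore costs only a constant factor here, whereas it costs nearly $\sqrt l$ for releasing the column sums of the same matrix. The main step shows that the Gaussian Gibbs distribution on signings is close in total variation to a purely private mechanism. It also gives the optimal private Komlós bound, $\Theta(\varepsilon^{-1}\log n)$.

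## 1 Introduction

Vertical federated learning trains a model on records whose attributes are divided among organizations. For boosted trees, the *active party* (AP) holds the gradient vector $g$. The *passive party* (PP) holds a binary splitting vector $m_j$ for each candidate split. Scoring the candidate requires $m_j^\top g$, which does not change if $g$ is masked by a vector orthogonal to $m_j$. Only PP can produce such a vector, and publishing it reveals something about $m_j$.

**Existing Solutions.** Secure matrix multiplication [13, 14] publishes exact kernel vectors and has no differential privacy (DP) guarantee. MaskedXGBoost, by Zhang et al. [21], adds independent disturbing noise to them. This gives approximate DP for one split at a time, but the inner products with $m_j$ then have order $\sqrt n$. That is also the order for noise drawn without looking at the data.

**Our Contributions.** We determine the smallest inner products that privacy permits.

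- **(C1) PureMask.** We give an $\varepsilon$-DP generator attaining the rate in the abstract (Theorems 2 and 3). A single sign matrix, described by $n$ bits, serves all $l$ splits.
- **(C2) Gaussian Accuracy under Pure Privacy.** Any $n$ unit vectors can be signed with $\varepsilon$-DP so that the signed sum has size $O(\sqrt{\log n}/\varepsilon)$ in each fixed direction, in every dimension $d$ (Theorem 1). Releasing their sum with $\varepsilon$-DP requires error $\Omega(\sqrt d/\varepsilon)$ per coordinate when $d\le\varepsilon n$ [9, 20].
- **(C3) Matching Lower Bound.** Real-valued noise, a separate matrix for each split and $\delta=1/n$ together gain at most a constant factor, even on uniformly random data (Theorem 4).
- **(C4) Private Komlós Bound.** The optimal $\ell_\infty$ discrepancy of a private signing is $\Theta(\varepsilon^{-1}\log n)$ (Theorem 5). Without privacy it is constant [8].

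The results are information-theoretic. Our sampler is not known to run in polynomial time, and we have not optimized constants.

## 2 Preliminaries

### 2.1 Splitting Vectors

The categorical matrix is $M=[m_1,\dots,m_l]\in\{0,1\}^{n\times l}$, where $M_{ij}=1$ if candidate $j$ sends record $i$ to the left child. Two inputs are *adjacent* if they differ in one record, which for $M$ means one whole row.

### 2.2 Differential Privacy

**Definition 1** ([5]). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb E f(\mathcal M(X))\le e^\varepsilon\,\mathbb E f(\mathcal M(X'))+\delta$ for all adjacent $X,X'$ and all measurable $f$ with values in $[0,1]$. The case $\delta=0$ is called *pure* DP, or $\varepsilon$-DP.

**Lemma 1** (Exponential Mechanism [16]). Suppose $|\phi_X(b)-\phi_{X'}(b)|\le\varepsilon/2$ for all adjacent $X,X'$ and all $b$ in a finite set. Then sampling $b$ with probability proportional to $e^{-\phi_X(b)}$ is $\varepsilon$-DP.

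### 2.3 Notations

Throughout, $0<\varepsilon\le1$ and $1\le W\le n$. Logarithms are natural, and $c,C$ are positive absolute constants. We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

## 3 Problem Statement and Existing Solutions

### 3.1 Problem Statement

**Noise Generators.** As in [21], a generator maps $M$ to random matrices $B_1,\dots,B_l\in\mathbb R^{n\times W}$. The columns of $B_j$ are the noise vectors for split $j$. We write $B_{j,i}$ for row $i$ of $B_j$.

**Threat Model and Design Goals.** The adversary sees all the matrices and is computationally unbounded. There are three goals.

- **G1: Utility.** The quantity
$$\operatorname{loss}(M)=\Big(\frac1{Wl}\,\mathbb E\sum_{j=1}^l|B_j^\top m_j|^2\Big)^{1/2}$$
should be small for every $M$.
- **G2: Privacy.** The entire output should be $(\varepsilon,\delta)$-DP.
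- **G3: Coverage.** We require $\|B_j\|\le2\sqrt n$ always. On every input, in expectation, at least a quarter of the $nl$ rows must satisfy $|B_{j,i}|^2\ge W$.

G3 fixes the scale at about one per entry. It excludes noise concentrated on a few records, as well as many copies of one vector. Every sign matrix with orthogonal columns satisfies it.

**Remark 1.** We study PP's message and make no claim about AP's privacy. When $W<n$, anyone who knows $B_j$ can remove the mask on the orthogonal complement of its columns. The limits on two-party private inner products [15] continue to apply.

### 3.2 Existing Solutions

**Cyclic Noise.** In [21], the records with $M_{ij}=1$ receive cyclic differences of independent $\mathcal N(0,\sigma_1^2)$ variables. The others receive independent $\mathcal N(0,2\sigma_1^2)$ noise. Every record also receives $\mathcal N(0,\sigma_2^2)$ noise.

For fixed parameters, privacy forces $\sigma_2\ge c\sigma_1$. To see this, take the all-ones split and sum the noise with weights $(1-|k-i|/T)_+$ around a middle record $i$, where $2T<n$. The variance is at most $2\sigma_1^2/T+2T\sigma_2^2$. After record $i$ changes side, it is at least $2\sigma_1^2$. Under $(1,1/2)$-DP these Gaussian variances must be within a constant factor, so a large constant $T$ gives the claim. With entries scaled to unit variance, the loss is therefore $\Omega(\sqrt n)$.

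**Composition.** One could give each split the pure budget $\varepsilon/l$. For large $n$, Theorem 4 applied to one split shows that this has loss $\Omega(l\sqrt W/\varepsilon)$.

**Private Sums.** One could release the imbalance of a random signing and then correct it. General-purpose pure mechanisms for $l$ column sums have error $\Omega(\min\{n,l/\varepsilon\})$ per sum [9, 20], which is again linear in $l$.

## 4 Our Proposal: PureMask

### 4.1 Overview

PureMask has three steps.

**(S1) Grouping.** PP divides the records into about $W$ fixed groups.

**(S2) Private Signing.** PP signs each group so that its rows nearly cancel.

**(S3) Expansion.** A Hadamard matrix turns the signs into $W$ noise vectors.

### 4.2 Private Signing

Let $V=[v_1,\dots,v_q]\in\mathbb R^{d\times q}$ with all $|v_i|\le1$. Our target is the Gibbs distribution
$$\Gamma(b)\propto\exp\big(-|Vb|^2/2\sigma^2\big),\qquad b\in\{\pm1\}^q .$$
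Its exponent is too sensitive for Lemma 1, because a new record may point along $Vb$. We write the exponent as
$$\sup_y\Big\{\sum_i b_i\langle v_i,y\rangle-\frac{\sigma^2|y|^2}2\Big\}$$
and replace each large term of the sum by a fixed penalty.

> **Algorithm 1: Private Signing**
>
> **Input:** $V$, a public integer $N\ge1$, and $\beta\in(0,1/2]$.
>
> 1. Set $L=\log(3N/\beta)$, $\theta=\varepsilon/18$ and $\sigma=210\sqrt L/\varepsilon$.
> 2. Let $h(t)=t$ for $|t|\le\theta$, and $h(t)=-8\theta$ otherwise.
> 3. Let $\phi(b)=\sup_{y\in\mathbb R^d}\big\{\sum_i h(b_i\langle v_i,y\rangle)-\sigma^2|y|^2/2\big\}$.
>
> **Return:** $b\in\{\pm1\}^q$ with probability proportional to $e^{-\phi(b)}$.

The analysis shows that $\phi(b)$ equals $|Vb|^2/2\sigma^2$ exactly for most $b\sim\Gamma$, and that the remaining signings gain little weight.

### 4.3 Putting Things Together

> **Algorithm 2: PureMask**
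>
> **Input:** $M$ and $W$.
>
> 1. Let $W'$ be the least power of two with $W'\ge W$. Let $H$ consist of $W$ columns of a $W'\times W'$ Hadamard matrix.
> 2. Divide the records, independently of $M$, into $W'$ groups of size at most $\lceil n/W'\rceil$.
> 3. In each group, run Algorithm 1 on the rows of $M/\sqrt l$ with $N=\min\{2^l,\lceil n/W'\rceil\}$ and $\beta=1/2$.
> 4. If record $i$ lies in group $a$, let row $i$ of $B$ be $b_i$ times row $a$ of $H$.
>
> **Return:** $B_1=\dots=B_l=B$.

## 5 Theoretical Analysis

### 5.1 Utility Analysis

**Theorem 1.** Suppose the $v_i$ take at most $N$ distinct values. The output of Algorithm 1 is within total variation distance $\beta$ of $\Gamma$, and
$$\mathbb E_\Gamma\, e^{\langle x,Vb\rangle}\le2e^{\sigma^2|x|^2/2}\qquad\text{for all }x\in\mathbb R^d.$$
The output itself satisfies
$$\mathbb E\, e^{\langle x,Vb\rangle}\le3e^{\sigma^2|x|^2/2}\qquad\text{for }|x|\le\varepsilon/72. \tag{1}$$
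In particular, $\mathbb E\langle x,Vb\rangle^2\le8\sigma^2$ for every unit vector $x$.

One may always take $N=q$. The vectors need not come from a known finite universe. Appendix A contains the proof.

**Theorem 2.** PureMask satisfies G3, and for every $M$,
$$\operatorname{loss}(M)\le C\varepsilon^{-1}\sqrt{Wl\,\min\{l,\log(2n/W)\}}.$$

### 5.2 Privacy Analysis

**Theorem 3.** Algorithm 1 and PureMask are $\varepsilon$-DP on all inputs.

Theorems 2 and 3 are proved in Appendix B.

### 5.3 Optimality Analysis

**Theorem 4.** Suppose $\varepsilon^2n\ge CWl$ and $\delta\le\varepsilon/C$. For uniformly random $M$, every $(\varepsilon,\delta)$-DP generator satisfying G3 has
$$\big(\mathbb E_M\operatorname{loss}(M)^2\big)^{1/2}\ge\frac c\varepsilon\sqrt{Wl\,\min\Big\{l,\ \log\frac{\varepsilon^2n}{Wl},\ \log\frac\varepsilon\delta\Big\}}.$$

Appendix C contains the proof. If $n/W\ge C(l/\varepsilon^2)^2$ and $\delta\le1/n$, both logarithms are at least $\frac12\log(n/W)$. This answers our question.

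**Corollary 1.** For $n/W\ge C(l/\varepsilon^2)^2$ and $0\le\delta\le1/n$, the least worst-case loss under G2 and G3 is
$$\Theta\Big(\varepsilon^{-1}\sqrt{Wl\min\{l,\log(n/W)\}}\Big).$$

The range includes $\delta=1/n$, the value used for PP in [21]. For one split, the optimum is $\Theta(\sqrt W/\varepsilon)$. For many splits, it grows with the number of records until $n/W$ is exponential in $l$, and then stops growing.

**Theorem 5.** Let $n\ge C$, $n^{-1/8}\le\varepsilon\le1$ and $0\le\delta\le1/n$. Among $(\varepsilon,\delta)$-DP signings of $n$ vectors of norm at most one, the optimal value of $\mathbb E\|Vb\|_\infty$, in the worst case over inputs and dimensions, is $\Theta(\varepsilon^{-1}\log n)$.

Appendix D contains the proof.

## 6 Related Work

**Discrepancy and Privacy.** Without privacy, the Gram–Schmidt walk gives subgaussian signed sums [2] and is used to balance covariates in experiments [10]. Guo, Fang and Lu [8] prove the constant Komlós bound. The discrepancy of a *public* query matrix governs the error of private query release [17]. Closest to our setting, Dupré la Tour [4] studies private colorings for fair division, with inputs that differ in one entry or in one agent's valuations. Our adjacency replaces an entire vector being signed.

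**Pure Privacy.** The gap between pure and approximate DP for sums is established in [9, 20]. Recent pure mechanisms for query release depend on the logarithm of the universe size [7]. Theorem 1 depends only on the number of distinct records present.

**Proof Techniques.** Extending a score from typical inputs is an established approach [3, 19]. Lemma 3 is an analogue for signs of Banaszczyk's bound on shifted lattice Gaussians [1], and it starts from the Fourier method in discrepancy [11]. The sparse approximations in Lemmas 2 and 4 are in the spirit of Maurey's method [18]. The lower bound combines a tracing statistic [6] with an iteration modeled on the group privacy argument of [20].

## 7 Conclusion and Future Work

We found the optimal loss of private null-space noise and showed that pure privacy attains it. Three questions remain. The first is whether the same rate is achievable in polynomial time under pure DP. The second is whether $\log(n/W)$ in Theorem 2 can be replaced by $\log(\varepsilon^2n/Wl)$ for smaller $n$. The third is the optimal loss when the splits are known to be nested thresholds of a few features.

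## A Proof of Theorem 1

Write $\mathbb E_b$ for the uniform average over signs, and set $Z=\mathbb E_b\,e^{-|Vb|^2/2\sigma^2}$.

### A.1 A Covering by Convex Cells

A *word* is a sequence $\omega=(w_1,\dots,w_k)$, $k\ge0$, of vectors from $\{\pm v_i\}$. Put $|\omega|=k$ and $w_\omega=\sum_jw_j$. There are at most $(2N)^k$ words of length $k$. If $\eta\ge\theta/2$, then $\sigma^2\eta^2/2\ge2L$, and so
$$\sum_{\omega\ne\emptyset}e^{-\sigma^2\eta^2|\omega|/2}\le\sum_{k\ge1}(\beta/9)^k\le\beta/8. \tag{2}$$

For $\eta>0$, let $Q_\omega$ be the closed convex set of points $x=y+\eta w_\omega$ such that
$$|\langle v_i,y\rangle|\le2\eta\ \text{ for all }i,\qquad\langle w_j,y\rangle\ge\eta\ \text{ for all }j.$$

**Lemma 2.** The sets $Q_\omega$ cover $\mathbb R^d$, and $|x|^2\ge2\eta^2|\omega|$ on $Q_\omega$.

*Proof.* Given $x$, choose $\omega$ minimizing $|x-\eta w_\omega|^2+3\eta^2|\omega|$, and put $y=x-\eta w_\omega$. Appending $\pm v_i$ does not decrease the objective, so $2\eta|\langle v_i,y\rangle|\le4\eta^2$. Neither does deleting $w_j$, so $2\eta\langle w_j,y\rangle\ge2\eta^2$. Thus $x\in Q_\omega$. Finally, every point of $Q_\omega$ has $|x|^2\ge2\eta\langle y,w_\omega\rangle\ge2\eta^2|\omega|$. ∎

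### A.2 The Gibbs Distribution

**Lemma 3.** For all $a\in\mathbb R^q$ and $u\in\mathbb R^d$,
$$\mathbb E_b\,e^{\langle a,b\rangle-|Vb-u|^2/2\sigma^2}\le2e^{|a|^2}Z.$$

*Proof.* Let $p$ be the density of $\mathcal N(0,\sigma^{-2}I)$. For $g\in\mathbb R^d$, put $t_i=\langle v_i,g\rangle$ and
$$F_a(g)=\prod_i|\cosh(a_i+\mathrm i t_i)|=\prod_i(\cos^2t_i+\sinh^2a_i)^{1/2}.$$
Since $e^{-|z|^2/2\sigma^2}=\int e^{\mathrm i\langle g,z\rangle}p(g)\,dg$, the left side of the lemma is at most $\int pF_a$. Also $Z=\int p\prod_i\cos t_i$.

Use the cells with $\eta=\pi/8$, and set $Z_0=\int_{Q_\emptyset}pF_0$. Let $g,g'\in Q_\omega$. Then $|t_i-t_i'|\le\pi/2$ for all $i$, so $(g-g')/2\in Q_\emptyset$. Moreover,
$$\frac{\cos^2t_i+\cos^2t_i'}2=\frac{1+\cos(t_i+t_i')\cos(t_i-t_i')}2\le\cos^2\frac{t_i-t_i'}2,$$
and the last quantity is at least $1/2$. The AM–GM inequality and the bound $1+2\sinh^2a_i\le e^{2a_i^2}$ give
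$$\sqrt{F_a(g)F_a(g')}\le e^{|a|^2}F_0\big(\tfrac{g-g'}2\big).$$
By convexity, $(g+g')/2\in Q_\omega$. Lemma 2 therefore gives
$$\sqrt{p(g)p(g')}=p\big(\tfrac{g-g'}2\big)e^{-\sigma^2|(g+g')/2|^2/2}\le p\big(\tfrac{g-g'}2\big)e^{-\sigma^2\eta^2|\omega|}.$$

The Prékopa–Leindler inequality states that nonnegative measurable functions with $f_3(\frac{x+x'}2)^2\ge f_1(x)f_2(x')$ for all $x,x'$ satisfy $(\int f_3)^2\ge\int f_1\int f_2$. Apply it with $f_1=pF_a\mathbf 1_{Q_\omega}$ and $f_2(x)=f_1(-x)$ to obtain
$$\int_{Q_\omega}pF_a\le e^{|a|^2-\sigma^2\eta^2|\omega|}Z_0.$$
Summing and using (2) gives $\int pF_a\le(1+\beta/8)e^{|a|^2}Z_0$. All the cosines are positive on $Q_\emptyset$, so the case $a=0$ also gives $Z\ge(1-\beta/8)Z_0$. The lemma follows. ∎

Taking $u=0$ in Lemma 3 yields
$$\mathbb E_\Gamma\,e^{\langle a,b\rangle}\le2e^{|a|^2}. \tag{3}$$
Taking $a=0$ and completing the square yields
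$$\mathbb E_b\,e^{\langle x,Vb\rangle-|Vb-u|^2/2\sigma^2}\le2Z\,e^{\langle x,u\rangle+\sigma^2|x|^2/2}. \tag{4}$$
The case $u=0$ of (4) is the bound on $\Gamma$ in Theorem 1.

### A.3 The Penalized Records

The next lemma controls the records that $h$ penalizes, simultaneously for all directions.

**Lemma 4.** With $\Gamma$-probability at least $1-\beta/4$, the following holds. For all $x\in\mathbb R^d$, $\lambda>0$ and $S\supseteq\{i:|\langle v_i,x\rangle|>\lambda\}$,
$$\Big|\sum_{i\in S}b_i\langle v_i,x\rangle\Big|\le70|x|\sqrt{L|S|}+3\lambda|S|.$$

*Proof.* **A tail bound.** We argue as in [12]. Let $A\ne0$ be a matrix, let $\nu=1/(8\|A\|^2)$, and let $g$ be standard Gaussian. By (3),
$$\mathbb E_\Gamma\,e^{\nu|Ab|^2}=\mathbb E_g\mathbb E_\Gamma\,e^{\sqrt{2\nu}\langle A^\top g,b\rangle}\le2\,\mathbb E_g\,e^{2\nu|A^\top g|^2}\le2e^{4\nu\|A\|_F^2}.$$
Hence
$$\Gamma\big(|Ab|^2>4\|A\|_F^2+8t\|A\|^2\big)\le2e^{-t}. \tag{5}$$

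**A union bound.** For $j\ge1$, let $\mathcal T_j$ consist of the sets $\{i:|\langle v_i,z\rangle|>r\}$, where $r\in\mathbb R$ and $z$ lies in the span of fewer than $2^j$ of the vectors. At most $N^{2^j}$ spans need to be considered. Within one span, the set is determined by which of at most $2N$ linear forms in $(z,r)$ are positive. There are at most $2^j$ variables, so the Sauer–Shelah lemma allows at most $(2N+1)^{2^j}$ patterns. Thus $|\mathcal T_j|\le(3N)^{2^{j+1}}$.

Let $\mathcal D_j$ consist of the sets $T_j\setminus(T_1\cup\dots\cup T_{j-1})$ with each $T_k\in\mathcal T_k$. With $s_j=2^jL$, we have $|\mathcal D_j|\le e^{4s_j}$.

For nonempty $D\in\mathcal D_j$, let $V_D$ consist of the columns indexed by $D$. Let $\Pi$ be the spectral projection of $V_D^\top V_D$ onto the eigenvalues exceeding $|D|/s_j$. The trace of $V_D^\top V_D$ is at most $|D|$, so $\Pi$ has rank at most $s_j$. Applying (5) twice with $t=8s_j$ gives
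$$|\Pi b_D|\le9\sqrt{s_j},\qquad|V_D(I-\Pi)b_D|\le9\sqrt{|D|}, \tag{6}$$
except with probability $4e^{-8s_j}$. The total failure probability over all $j$ and $D$ is at most $\sum_j4e^{-4s_j}\le\beta/4$. Assume from now on that (6) always holds.

**Greedy approximation.** Fix $x,\lambda,S$ and put $t_i=\langle v_i,x\rangle$. Start from $x_0=0$, and let $r_k=\max_i|\langle v_i,x-x_k\rangle|$. Select a vector $v$ attaining this maximum, and let $x_{k+1}$ be the projection of $x$ onto the span of all vectors selected so far. The increments are orthogonal, and
$$|x_{k+1}-x_k|\ge|\langle v,x_{k+1}-x_k\rangle|=r_k.$$
Therefore $\sum_kr_k^2\le|x|^2$. Also $r_N=0$, since no vector is selected again while $r_k>0$.

Let $\rho_j=\min_{k<2^j}r_k$, and let $z_j$ be an iterate $x_k$ attaining this minimum. Grouping the indices into dyadic blocks gives
$$\sum_{j\ge0}2^j\rho_j^2\le2|x|^2. \tag{7}$$
Let $J$ be least with $2^J>N$. Then $\rho_J=0$ and $J\le2L$.

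Put $T_j=\{i:|\langle v_i,z_j\rangle|>\lambda+\rho_j\}$. We have $|t_i|>\lambda$ on $T_j$ and $|t_i|\le\lambda+2\rho_j$ off $T_j$. Moreover, $T_0=\emptyset$ and $T_J=\{i:|t_i|>\lambda\}\subseteq S$. Hence the sets $D_j=T_j\setminus\bigcup_{k<j}T_k\in\mathcal D_j$, for $1\le j\le J$, partition $T_J$. On $D_j$ we have $|t_i|\le3\max\{\lambda,\rho_{j-1}\}$.

**Summation.** The indices in $S\setminus T_J$, together with the sets $D_j$ having $\rho_{j-1}\le\lambda$, contribute at most $3\lambda|S|$. For any other $D=D_j$, (6) gives
$$|\langle b_D,t_D\rangle|\le|\Pi b_D|\,|t_D|+|V_D(I-\Pi)b_D|\,|x|\le9\sqrt{|D|}\,\big(3\rho_{j-1}\sqrt{s_j}+|x|\big).$$
By Cauchy–Schwarz and (7), these terms sum to at most
$$9\sqrt{|S|}\,\big(6\sqrt L+\sqrt J\big)|x|\le70|x|\sqrt{L|S|}.\qquad∎$$

### A.4 Comparing the Two Scores

**Equality on typical signings.** Put $y^*=Vb/\sigma^2$. Call $b$ *typical* if the conclusion of Lemma 4 holds and $|\langle v_i,y^*\rangle|\le\theta$ for all $i$. By (4), the second condition fails with $\Gamma$-probability at most $4Ne^{-\theta^2\sigma^2/2}\le\beta/4$. So typical signings have $\Gamma$-probability at least $1-\beta/2$.

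Let $b$ be typical. The objective defining $\phi(b)$ equals $|Vb|^2/2\sigma^2$ at $y^*$. For any $y=y^*+x$, let $S=\{i:|\langle v_i,y\rangle|>\theta\}$. The objective at $y$ is
$$\frac{|Vb|^2}{2\sigma^2}-\frac{\sigma^2|x|^2}2-\sum_{i\in S}b_i\langle v_i,y\rangle-8\theta|S|.$$
The set $S$ contains every $i$ with $|\langle v_i,x\rangle|>2\theta$. Lemma 4 with $\lambda=2\theta$ therefore bounds the absolute value of the sum by $70|x|\sqrt{L|S|}+7\theta|S|$. So the objective exceeds its value at $y^*$ by at most
$$-\frac{\sigma^2|x|^2}2+70|x|\sqrt{L|S|}-\theta|S|\le\Big(\frac{2450L}{\sigma^2}-\theta\Big)|S|=\frac{\varepsilon^2-\varepsilon}{18}|S|\le0.$$
Thus $\phi(b)=|Vb|^2/2\sigma^2$ for typical $b$.

**A bound on all signings.** Apply Lemma 2 with $\eta=\theta/2$ to write $Vb/\sigma^2=y+\eta w_\omega$. No record is penalized at this $y$, so
$$\phi(b)\ge\langle y,Vb\rangle-\frac{\sigma^2|y|^2}2\ge\frac{\sigma^2|y|^2}2+\sigma^2\eta^2|\omega|.$$
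Consequently, for every $b$,
$$e^{-\phi(b)}\le\sum_\omega e^{-\sigma^2\eta^2|\omega|}\,e^{-|Vb-\sigma^2\eta w_\omega|^2/2\sigma^2}. \tag{8}$$

**Conclusion.** Let $Z_\phi=\mathbb E_b\,e^{-\phi(b)}$. The typical signings give $Z_\phi\ge(1-\beta/2)Z$. In the average of (8), the empty word contributes $Z$. By (2) and (4), the other words contribute at most $\beta Z/4$. Each typical $b$ is therefore output with probability at least $\Gamma(b)/(1+\beta/4)$. The total variation distance is at most $1-\frac{1-\beta/2}{1+\beta/4}\le\beta$.

For $|x|\le\eta/2=\varepsilon/72$, combining (8), (4) and (2) gives
$$\mathbb E\,e^{\langle x,Vb\rangle}\le\frac{2Z}{Z_\phi}\,e^{\sigma^2|x|^2/2}\sum_\omega e^{-\sigma^2\eta^2|\omega|/2}\le3e^{\sigma^2|x|^2/2}.$$
This is (1). For a unit vector $x$, apply it at $\pm x/\sigma$ and use $\cosh t\ge1+t^2/2$. This yields $\mathbb E\langle x,Vb\rangle^2\le2(3\sqrt e-1)\sigma^2\le8\sigma^2$. ∎

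## B Proofs of Theorems 2 and 3

**Coverage.** Every row of $B$ has squared norm $W$. Since $H^\top H=W'I$, we have $B^\top B\preceq\lceil n/W'\rceil W'I\preceq3nI$.

**Loss.** Let row $a$ of the matrix $R$ be the signed sum of the rows of $M$ in group $a$. Then $B^\top M=H^\top R$. Each group has at most $N$ distinct rows, so by Theorem 1 each entry of $R$ has second moment at most $8l\sigma^2$. Hence
$$\operatorname{loss}(M)^2\le\frac{W'}{Wl}\,\mathbb E\|R\|_F^2\le\frac{8W'^2l\sigma^2}W\le32Wl\sigma^2.$$
Finally, $L=\log(6N)\le C\min\{l,\log(2n/W)\}$.

**Privacy.** The function $h$ takes values in an interval of length $9\theta=\varepsilon/2$. Replacing one vector thus changes $\phi(b)$ by at most $\varepsilon/2$, and Lemma 1 applies. In PureMask, a record affects only one of the independent runs, and the last step is post-processing. ∎

## C Proof of Theorem 4

### C.1 A Shift Inequality

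The residual is not part of the output and need not be private. We show that a noisy copy of it is nevertheless nearly invariant under the shift caused by a random record.

Let $x$ be uniform on $\{\pm1\}^n$, let $U$ be independent of $x$, and let record $i$ be a function of $(x_i,U)$. Let $\mathbf B$ be the output of an $(\varepsilon,\delta)$-DP mechanism on these records. Suppose
$$R=R_0+\tfrac12\sum_ix_iD_i\in\mathbb R^p,$$
where $R_0$ and the $D_i$ are functions of $(\mathbf B,U)$. Independently draw a standard Gaussian $\xi\in\mathbb R^p$ and a uniform index $\iota\in[n]$. For $s>0$, put
$$Y=R+s\xi,\qquad\gamma=\delta+2\sqrt{\frac pn\log\Big(1+\frac{\mathbb E|R|^2}{ps^2}\Big)}.$$

**Lemma 5.** Let $F:\mathbb R^p\to[0,1]$ be allowed to depend on $(\iota,\mathbf B,U)$. For every integer $k\ge1$,
$$\mathbb EF(Y+kD_\iota)\le e^{2k\varepsilon}\big(\mathbb EF(Y)+11k\gamma\big).$$

*Proof.* By the chain rule for mutual information and the maximum-entropy property of Gaussians,
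$$\sum_i\mathrm I(Y;x_i\mid\mathbf B,U,x_{<i})=\mathrm I(Y;x\mid\mathbf B,U)\le\frac p2\log\Big(1+\frac{\mathbb E|R|^2}{ps^2}\Big).$$
Let $f\in[0,1]$ be a function of $(\iota,\mathbf B,U,Y)$, and let $\bar f=\mathbb E[f\mid\iota,\mathbf B,U,x_{<\iota}]$. By Pinsker's inequality, $\mathbb E[f;x_\iota=a]$ and $\mathbb E[\bar f;x_\iota=a]$ differ by at most $(\gamma-\delta)/4$ for $a=\pm1$. Given $\iota$, $U$ and the other bits, $\bar f$ depends only on $\mathbf B$, so DP applies to it. Therefore
$$\mathbb E[f;x_\iota=a]\le e^\varepsilon\,\mathbb E[f;x_\iota=-a]+\gamma. \tag{9}$$

Next, $Y+\frac12(1-x_\iota)D_\iota$ is a function of $(\iota,\mathbf B,U,x_{-\iota},\xi)$. A direct application of DP gives the middle inequality below, and (9) gives the other two:
$$\begin{aligned}
\mathbb EF(Y+D_\iota)&\le(1+e^\varepsilon)\,\mathbb E[F(Y+D_\iota);x_\iota=-1]+\gamma,\\
\mathbb E[F(Y+D_\iota);x_\iota=-1]&\le e^\varepsilon\,\mathbb E[F(Y);x_\iota=1]+\delta/2,\\
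(1+e^{-\varepsilon})\,\mathbb E[F(Y);x_\iota=1]&\le\mathbb EF(Y)+\gamma.
\end{aligned}$$
Together they give $\mathbb EF(Y+D_\iota)\le e^{2\varepsilon}\mathbb EF(Y)+11\gamma$. Apply this to $F(\cdot+jD_\iota)$ for $j=0,\dots,k-1$. ∎

### C.2 Detecting the Shift

Let $U=(u_1,\dots,u_n)$ consist of independent uniform vectors in $\{\pm1\}^l$, and let row $i$ of $M$ be $(\mathbf 1+x_iu_i)/2$. Then $M$ is uniform. Take
$$\mathbf B=(B_j)_{j\le l},\qquad R=(B_j^\top m_j)_{j\le l}\in\mathbb R^{Wl},\qquad D_i=(u_{ij}B_{j,i})_{j\le l}.$$
Fix any $s>0$ with $s^2>\mathbb E_M\operatorname{loss}(M)^2$. It suffices to prove the lower bound for $s$. Put
$$\Lambda_1=\min\Big\{\tfrac12\log\frac{\varepsilon^2n}{Wl},\ \log\frac\varepsilon\delta\Big\},\qquad\text{so that}\quad\gamma\le3\varepsilon e^{-\Lambda_1}.$$
By hypothesis, $\Lambda_1\ge\Lambda_0$, where $\Lambda_0$ is an absolute constant that we may take as large as needed.

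Write $u=u_\iota$ and $A=\{j:|B_{j,\iota}|^2\ge W\}$. For $y=(y_1,\dots,y_l)\in\mathbb R^{Wl}$, define
$$z(y)_j=\frac{\langle B_{j,\iota},y_j\rangle}{|B_{j,\iota}|^2}\ \text{ for }j\in A,\qquad z(y)_j=0\ \text{ otherwise}.$$
Then $z(Y+kD_\iota)=z(Y)+ku_A$, where $u_A$ is $u$ with the entries outside $A$ set to zero. By G3,
$$\mathbb E|z(Y)|^2\le\frac1{W^2n}\sum_j\mathbb E|B_jY_j|^2\le\frac{4\,\mathbb E|Y|^2}{W^2}\le\frac{8ls^2}W. \tag{10}$$
G3 also gives $\Pr(|A|\ge l/8)\ge1/8$. With $r=12s\sqrt{l/W}$, the event
$$\mathcal E=\{|A|\ge l/8,\ |z(Y)|\le r\}$$
therefore has probability at least $1/8-1/18\ge1/16$.

**Many splits.** Suppose $l\ge512\Lambda_0$. Set
$$\Lambda=\min\{l/512,\Lambda_1\},\qquad\tau=\sqrt{2\Lambda}\le\sqrt l/16,\qquad k=\lfloor\Lambda/(4\varepsilon)\rfloor\ge128.$$
Let $F(y)$ be the indicator of $|\langle z(y),u\rangle|>\tau|z(y)|+2l$.

We first bound $\mathbb EF(Y)$. Remove the contribution of record $\iota$ by putting $z^0_j=z(Y)_j-M_{\iota j}\mathbf 1_{j\in A}$. This vector is a function of $\iota$, $\mathbf B$, $\xi$ and the other rows. If the generator is run with row $\iota$ replaced by zero, then $z^0$ is independent of $u$. Hoeffding's inequality and DP thus give, in the original experiment,
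$$\Pr\big(|\langle z^0,u\rangle|>\tau|z^0|\big)\le2e^\varepsilon e^{-\Lambda}+\delta\le7e^{-\Lambda}.$$
Since $|z(Y)-z^0|\le\sqrt l$ and $\tau\le\sqrt l$, it follows that $\mathbb EF(Y)\le7e^{-\Lambda}$.

Suppose $r<kl/(64\tau)$. On $\mathcal E\cap\{F(Y)=0\}$, the vector $z'=z(Y)+ku_A$ satisfies
$$\langle z',u\rangle-\tau|z'|-2l\ge\frac{kl}8-k\tau\sqrt l-2\tau r-4l>0,$$
so $F(Y+kD_\iota)=1$. Lemma 5 then gives
$$\tfrac1{16}-7e^{-\Lambda}\le(7+9\Lambda)e^{-\Lambda/2},$$
which is false for large $\Lambda_0$. Hence $r\ge kl/(64\tau)$, and so $s\ge c\sqrt{Wl\Lambda}/\varepsilon$.

**Few splits.** Suppose $l<512\Lambda_0$, and set $k=\lceil1/\varepsilon\rceil$. Since $l$ is bounded, it suffices to prove $s\ge ck\sqrt W$. This is immediate if $r>k/2$. Otherwise $|z(Y+kD_\iota)|\ge k/2$ on $\mathcal E$, and Lemma 5 gives
$$\tfrac1{16}\le e^4\big(\Pr(|z(Y)|\ge k/2)+66e^{-\Lambda_0}\big).$$
Thus $\mathbb E|z(Y)|^2\ge ck^2$, and (10) finishes the proof. ∎

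## D Proof of Theorem 5

### D.1 Upper Bound

Run Algorithm 1 with $N=n$ and $\beta=1/2$. A coordinate $j$ with $\sum_i|v_{ij}|\le1$ always has discrepancy at most one. Every other coordinate has $\sum_iv_{ij}^2>1/n$, so there are at most $n^2$ of them. Apply (1) to both signs of these coordinates, with $|x|=t=\varepsilon/72$. Jensen's inequality gives
$$\mathbb E\|Vb\|_\infty\le1+\frac{\log(6n^2)}t+\frac{\sigma^2t}2\le\frac{C\log n}\varepsilon.$$

### D.2 Lower Bound

Let $d=\lceil\sqrt n\rceil$, and assign the records to coordinates $a(i)\in[d]$ as evenly as possible. Take $v_i=\frac12(1+x_i)e_{a(i)}$ with $x$ uniform. Apply Lemma 5 with $R=Vb$, $D_i=b_ie_{a(i)}$ and $s=1$. Since $|R|\le n$, we have $\gamma\le Cn^{-1/4}\sqrt{\log n}$.

Let $F(y)$ indicate that $a(\iota)$ is the unique index maximizing $|y_j|$. The index $\iota$ is independent of $Y$, so $\mathbb EF(Y)\le2/d$. Set $k=\lfloor(\log n)/(20\varepsilon)\rfloor$. If $\|Y\|_\infty<k/2$, then $F(Y+kD_\iota)=1$. Using $\varepsilon\ge n^{-1/8}$, we obtain for large $n$
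$$\Pr(\|Y\|_\infty<k/2)\le n^{1/10}\big(2/d+Cn^{-1/8}\log^{3/2}n\big)\le\tfrac12.$$
Therefore
$$\mathbb E\|Vb\|_\infty\ge\mathbb E\|Y\|_\infty-\mathbb E\|\xi\|_\infty\ge\frac k4-\sqrt{2\log(2d)}\ge\frac{c\log n}\varepsilon.\qquad∎$$
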